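# LIMITS OF THE CALCULUS OF POINTWISE SUPREMA: THE BOUNDED SUBDIFFERENTIALS OF ALL SUBFAMILIES OF A SEQUENCE IN A SEPARABLE BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a sequence of proper lower semicontinuous convex functions on a separable Banach space, whose supremum is attained by a distinguished member at a given point and has a bounded subdifferential there. We determine exactly which sets can occur, simultaneously, as the subdifferentials of the suprema of all subfamilies containing that member. In infinite dimensions the only restrictions are monotonicity and a definability condition, which is of type $F_\sigma$ in reflexive spaces and of analytic type in the others. This remains true when every other member is inactive. We also settle the cases of continuous data and of a continuous supremum. It follows that, on a nonreflexive separable space, no formula assembled from finite subfamilies by the usual countable and sequential operations gives the subdifferential of the supremum. Finally, for lower semicontinuous data on an arbitrary Banach space, continuity in Volle's formula can be weakened to nonemptiness and boundedness of the subdifferential if and only if the space has no infinite-dimensional separable quotient.

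**Key words.** convex subdifferential, pointwise supremum function, inactive indices, reflexivity, analytic sets, separable quotient

**AMS subject classifications.** 52A41, 90C25, 46B10, 03E15

## 1. Introduction.

A calculus rule for a supremum builds the subdifferential of the whole family from objects attached to its parts. How simple such a rule can be depends on the relations that hold between the whole and the parts. In this paper we find all the relations between the subdifferentials of the partial suprema of a sequence, in the case where these sets are bounded and the space is a separable Banach space.

We begin with the known rules. Let $f:=\sup_{t\in T}f_t$, where the $f_t$ are convex, let $f(z)\in\mathbb R$, and put $T_\varepsilon(z):=\{t\in T\mid f_t(z)\ge f(z)-\varepsilon\}$. For finitely many functions continuous at $z$, the Dubovitskij–Milyutin formula reads

$$\partial f(z)=\operatorname{co}\Big(\bigcup\nolimits_{t\in T_0(z)}\partial f_t(z)\Big).\tag{1}$$

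For arbitrary $T$, and $f$ continuous at $z$, Volle [20] proved that

$$\partial f(z)=\bigcap\nolimits_{\varepsilon>0}\overline{\operatorname{co}}\Big(\bigcup\nolimits_{t\in T_\varepsilon(z)}\partial_\varepsilon f_t(z)\Big).\tag{2}$$

Hantoute, López, and Zălinescu [6, Thm. 4] removed the continuity assumption. If $\operatorname{cl}f=\sup_t\operatorname{cl}f_t$, in particular if the data are lower semicontinuous (lsc), then

$$\partial f(z)=\bigcap_{L\in\mathcal F_z,\ \varepsilon>0}\operatorname{cl}\Big(\operatorname{co}\Big(\bigcup\nolimits_{t\in T_\varepsilon(z)}\partial_\varepsilon f_t(z)\Big)+\mathrm N_{L\cap\operatorname{dom}f}(z)\Big),\tag{3}$$

where $\mathcal F_z$ consists of the finite-dimensional subspaces containing $z$. Li and Ng [10] characterized the validity of formulas of this kind, and compact index sets are treated in [4]. Pérez-Aros [15] computed $\varepsilon$-subdifferentials of suprema. Caro and Hantoute [3] replaced the normal cones in (3) by weighted $\varepsilon$-subdifferentials of the functions that are not almost active.

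One may hope for something simpler than (3) when $\partial f(z)$ is nonempty and bounded. Then $\mathrm N_{\operatorname{dom}f}(z)$ is trivial, and in $\mathbb R^n$ one is back to (1) and (2). We show that the infinite-dimensional situation is very different.

Let $f_0,f_1,\dots$ be proper lsc convex functions on a separable Banach space $X$, with $f_n(\theta)\le f_0(\theta)=0$ at the origin $\theta$. For $J\subset\mathbb N:=\{1,2,\dots\}$ set

$$K(J):=\partial\Big(\sup\nolimits_{n\in J\cup\{0\}}f_n\Big)(\theta),$$

and assume that $K(\mathbb N)$ is bounded. Then $K$ is nondecreasing and has weak\* compact convex values. Whether a given mapping of this kind arises from a sequence is decided by the families $\{J\mid\sigma_{K(J)}(x)<r\}$, $x\in X$, $r\in\mathbb R$, viewed as subsets of the Cantor space:

- If $X$ is infinite-dimensional and reflexive, $K$ arises exactly when all these families are $F_\sigma$.
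- If $X$ is not reflexive, $K$ arises exactly when they are all analytic.
- In any dimension, $K$ arises with a supremum continuous at $\theta$ exactly when its values are nonempty and each nonempty family is a countably generated ideal.

In the first two cases the values $f_n(\theta)\le0$ can also be prescribed. With $f_n(\theta)=-1$ for all $n\ge 1$, the whole variation of $K$ is carried by the terms $\mathrm N_{L\cap\operatorname{dom}f}$ in (3).

We know of no earlier description of these mappings. The closest negative results are of two kinds. There are individual examples, such as [7, Ex. 2.1], recalled in [6], in which two functions with empty subdifferentials have a subdifferentiable maximum. There is also the theorem of Ostrovskii [13], extending work of Silber [17], that in the dual of a nonreflexive space no fixed countable number of weak\* derived sets reaches the weak\* closure of every convex set. Non-Borel sets were associated with arbitrary nonreflexive spaces by Kaufman [8], in the study of norm attainment. Our construction is an infinite version of the classical representation of a simplicial complex as the intersection pattern of faces of a simplex (see [19]).

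Section 2 fixes the notation and states the results that we quote. In section 3, four lemmas lead to the main result, Theorem 5. Theorems 6 and 7 deal with continuous data and with a continuous supremum, and Corollary 8 describes the subfamilies that produce one given subgradient. Section 4 contains two limits on improvements of (3). Theorem 9 excludes sequential formulas on nonreflexive separable spaces, and Theorem 10 identifies the Banach spaces on which (2) extends to all points with a nonempty bounded subdifferential.

## 2. Notations and basic tools.

Throughout, $X$ is a real Banach space with dual $X^*$, and $B_X$, $B_{X^*}$ are the closed unit balls. Closures in $X^*$ refer to the weak\* topology $w^*$ unless stated otherwise. We write $\Gamma(X)$ for the set of proper lsc convex functions on $X$. The symbols $\mathrm I_A$, $\sigma_A$, and $\mathrm N_A$ denote the indicator function, the support function, and the normal cone, with $\sigma_\emptyset\equiv-\infty$. For $h(z)\in\mathbb R$ and $\varepsilon\ge0$,

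$$\partial_\varepsilon h(z):=\{x^*\in X^*\mid\langle x^*,y-z\rangle\le h(y)-h(z)+\varepsilon\ \text{ for all }y\in X\},$$

and $\partial h:=\partial_0h$. Our general reference is [21].

Let $h$ be convex with $h(\theta)=0$. The quotient $h(\lambda u)/\lambda$ decreases to $h'(\theta;u)$ as $\lambda\downarrow0$. If $h$ is continuous at $\theta$, then $\partial h(\theta)$ is nonempty and $w^*$-compact, with support function $h'(\theta;\cdot)$. Since $\partial h(\theta)+\mathrm N_{\operatorname{dom}h}(\theta)\subset\partial h(\theta)$,

$$\partial h(\theta)\text{ nonempty and bounded}\ \Longrightarrow\ \mathrm N_{\operatorname{dom}h}(\theta)=\{\theta\}.\tag{4}$$

When $X$ is separable we fix a countable dense set $X_0\subset X$. If $A\subset X^*$ is $w^*$-compact and convex, possibly empty, and $x^*\notin A$, then

$$\sigma_A(x)<r<\langle x^*,x\rangle\quad\text{for some }(x,r)\in X_0\times\mathbb Q.\tag{5}$$

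The set $\mathcal P$ of all subsets of $\mathbb N$ carries the compact topology of $\{0,1\}^{\mathbb N}$. We call $(f_n)_{n\ge0}\subset\Gamma(X)$ *normalized* if $f_n(\theta)\le f_0(\theta)=0$ for all $n$, and we put

$$f_J:=\sup\{f_n\mid n\in J\cup\{0\}\},\qquad J\in\mathcal P.$$

Thus $f_J(\theta)=0$ for every $J$. The mapping $J\mapsto\partial f_J(\theta)$ is the *profile* of the sequence.

A mapping $K:\mathcal P\rightrightarrows X^*$ is *admissible* if its values are $w^*$-compact and convex, possibly empty, and $K(J)\subset K(J')$ whenever $J\subset J'$. A profile is admissible exactly when $\partial f_{\mathbb N}(\theta)$ is bounded. For admissible $K$, the letter $R$ denotes a positive number with $K(\mathbb N)\subset RB_{X^*}$. The *level families* of $K$ are

$$\mathcal H_K(x,r):=\{J\in\mathcal P\mid\sigma_{K(J)}(x)<r\},\qquad x\in X,\ r\in\mathbb R.$$

Each of them contains all subsets of its members. The central condition of the paper is the following.

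**(D)** *All level families of $K$ are $F_\sigma$ if $X$ is reflexive, and analytic if $X$ is not reflexive.*

We quote three groups of results.

**(T1)** (See [9, sects. 4, 14, and 27].) Every nonempty compact metric space is a continuous image of $\{0,1\}^{\mathbb N}$. The nonempty analytic subsets of a Polish space are the continuous images of $\mathbb N^{\mathbb N}$. In standard Borel spaces, analytic sets are stable under countable unions, countable intersections, and Borel images and preimages. A set that is both analytic and coanalytic is Borel. The trees on $\mathbb N$ having an infinite branch form a non-Borel set.

**(T2)** Every infinite-dimensional Banach space contains a bounded basic sequence. In a nonreflexive space it can be chosen so that some $\psi\in X^*$ equals $1$ on all its terms ([14], [18]; see also [1, Thm. 1.5.6]). The coordinate functionals of a basic sequence are continuous on its closed span and separate the points of that span.

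**(T3)** (Saxon and Wilansky [16].) If a bounded linear operator from a Banach space into $X$ has a dense range different from $X$, then $X$ has an infinite-dimensional separable quotient.

## 3. The subdifferentials of the partial suprema.

An inactive function can change a bounded subdifferential, as the following example shows.

*Example* 1. In $\ell_2$ let $C:=\{x\mid|x_k|\le2^{-k}\text{ for all }k\}$ and $v:=(1/k)_k\notin\operatorname{span}C$. Put $f_0(c+\lambda v):=-\lambda$ for $c\in C$ and $\lambda\in[0,1]$, and $f_0:=+\infty$ elsewhere. Put $f_1:=\mathrm I_C-1$. Both functions are in $\Gamma(\ell_2)$, because $C$ is compact. Only the zero functional is nonpositive on $C$. Hence $\partial f_0(\theta)=\emptyset$, whereas $\max\{f_0,f_1\}=\mathrm I_C$ has subdifferential $\{\theta\}$ at $\theta$.

Here the direction $v$ imposes one inequality on the subgradients of $f_0$, and adding $f_1$ removes it. We shall use densely many such directions, each available only to prescribed subfamilies. First we show that (D) is necessary.

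**LEMMA 1.** *Let $h\in\Gamma(X)$ satisfy $h(\theta)=0$ and $\partial h(\theta)\subset RB_{X^*}$. Then*

$$\sigma_{\partial h(\theta)}(x)=\inf_{u\in X}\{h'(\theta;u)+R\|x-u\|\}\quad\text{for all }x\in X.$$

*Proof.* Call the right-hand side $p(x)$. Clearly $\sigma_{\partial h(\theta)}\le p$. The function $p$ is convex and positively homogeneous, and $p\le R\|\cdot\|$. So either $p\equiv-\infty$, and we are done, or $p$ is finite, sublinear, and continuous. In the latter case $p=\sigma_{\partial p(\theta)}$, and $p\le h$ gives $\partial p(\theta)\subset\partial h(\theta)$. ∎

**LEMMA 2.** *If $X$ is separable, every admissible profile $K$ satisfies* (D).

*Proof.* Give $X$ its weak topology. The function $(J,u)\mapsto f_J(u)$ is lsc on $\mathcal P\times X$. Indeed, $f_J(u)\le c$ means that $f_0(u)\le c$ and that, for each $n$, either $n\notin J$ or $f_n(u)\le c$. Therefore the sets

$$W_k:=\{(J,u)\in\mathcal P\times kB_X\mid kf_J(u/k)+R\|x-u\|\le r-1/k\},\qquad k\in\mathbb N,$$

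are closed. By Lemma 1, $\mathcal H_K(x,r)$ is the union of their projections onto $\mathcal P$. These projections are analytic, since $W_k$ is also closed in the Polish space $\mathcal P\times(X,\|\cdot\|)$. If $X$ is reflexive, they are compact. ∎

The next lemma is a standard device, in the spirit of Erdős and Straus [5].

**LEMMA 3.** *Let $(y_i)$ be a linearly independent sequence in a Banach space, and let $\beta_i>0$. There are $\delta_i\in\,]0,\beta_i]$ with $\sum_i\delta_i\|y_i\|<\infty$ such that $(\lambda_i)\mapsto\sum_i\lambda_iy_i$ is injective on $\prod_i[0,\delta_i]$. Its image is compact and convex, and each $\lambda_i$ is a uniformly continuous affine function on this image.*

*Proof.* Choose $1\le C_1\le C_2\le\cdots$ such that $\max_{i\le m}|a_i|\le C_m\|\sum_{i\le m}a_iy_i\|$ for all scalars $a_i$. Take $\delta_i\le\beta_i$ with $\delta_i\|y_i\|\le2^{-i}/C_i$. If $\sum_ia_iy_i=\theta$ and $|a_i|\le\delta_i$ for all $i$, then for $j\le m$

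$$|a_j|\le C_m\sum\nolimits_{i>m}\delta_i\|y_i\|\le2^{-m}.$$

Hence every $a_j$ vanishes. The mapping is thus a continuous affine injection of a compact convex set, and the other assertions follow. ∎

We now come to the construction.

**LEMMA 4.** *Let $X$ be infinite-dimensional. For $i\in\mathbb N$, let $x_i\in X$, $\eta_i>0$, $c_i\in\mathbb R$, and $\emptyset\ne\mathcal H_i\subset\mathcal P$. Assume that the $\mathcal H_i$ are closed if $X$ is reflexive, and analytic otherwise. Then there are a closed convex set $D\ni\theta$ and uniformly continuous affine functions*

$$\ell:D\to[-1,1],\qquad\lambda_i,\ u_{i,n}:D\to\mathbb R_+\quad(i,n\in\mathbb N),$$

*all vanishing at $\theta$, with the following properties.*

(a) *Each $y\in D$ can be written as $y=\sum_i\lambda_i(y)w_i$ with $\|w_i-x_i\|\le\eta_i$, and $\ell(y)=\sum_i\lambda_i(y)c_i$.*

(b) *Let $y\in D$, $\lambda_i(y)>0$, and $J\in\mathcal P$. If $\sum_{n\in J}u_{i,n}(y)=0$, then $J\subset H$ for some $H\in\mathcal H_i$. If this sum is finite, then $J\setminus H$ is finite for some $H\in\mathcal H_i$.*

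(c) *For each $i$ and $J\in\mathcal H_i$ there are $\delta>0$ and $w\in X$ with $\|w-x_i\|\le\eta_i$ such that $\delta w\in D$, $\ell(\delta w)=\delta c_i$, and $u_{j,n}(\delta w)=0$ for all $j\in\mathbb N$ and $n\in J$.*

*Proof. Step* 1: *the set $D$.* Let $A:=\{0,1\}$ if $X$ is reflexive and $A:=\mathbb N$ otherwise, and put $\Omega:=A^{\mathbb N}$. Let $S$ be the set of finite words over $A$, including the empty word. For $s\in S$, denote by $|s|$ its length and by $[s]\subset\Omega$ the corresponding cylinder. By (T1) there are continuous surjections $\varphi_i:\Omega\to\mathcal H_i$. The sets

$$U_{i,n}:=\{\omega\in\Omega\mid n\notin\varphi_i(\omega)\}$$

are both open and closed.

Take a basic sequence as in (T2). After rescaling it, and $\psi$ in the nonreflexive case, we may assume that it lies in $B_X$. After discarding every second term, its closed span $E$ has infinite codimension. Relabel its terms as $e_{i,s}$ and $e'_{i,n}$, where $i,n\in\mathbb N$ and $s\in S$. All series below converge absolutely, so the order of the terms plays no role.

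A proper subspace has empty interior. We can therefore choose, inductively, $v_i\notin E+\operatorname{span}\{v_1,\dots,v_{i-1}\}$ with $\|v_i-x_i\|\le\eta_i/2$. Let $q:X\to X/E$ be the quotient map. Apply Lemma 3 to $(qv_i)$, requiring that

$$\delta_i(\|x_i\|+\eta_i+|c_i|)\le2^{-i}.\tag{6}$$

For a finite positive Borel measure $\nu$ on $\Omega$ put

$$b_i(\nu):=\frac{\eta_i}{6}\Big(\sum_{s\in S}2^{-|s|}\nu([s])\,e_{i,s}+\sum_{n\in\mathbb N}2^{-n}\nu(U_{i,n})\,e'_{i,n}\Big).$$

The cylinders of a given length partition $\Omega$, so $\|b_i(\nu)\|\le\eta_i\nu(\Omega)/2$. Let $\mathcal M$ be the convex set of all sequences $\mu=(\mu_i)$ of such measures with $\mu_i(\Omega)\le\delta_i$. Define

$$\Phi(\mu):=\sum\nolimits_i\big(\mu_i(\Omega)v_i+b_i(\mu_i)\big),\qquad D:=\Phi(\mathcal M).$$

The set $D$ is convex and contains $\theta$.

*Step* 2: *the functions.* We have $q\Phi(\mu)=\sum_i\mu_i(\Omega)qv_i$. By Lemma 3, the formula $\lambda_i(\Phi(\mu)):=\mu_i(\Omega)$ defines a uniformly continuous affine function on $D$. By (6), the mappings

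$$\ell(y):=\sum\nolimits_i\lambda_i(y)c_i\in[-1,1],\qquad e(y):=y-\sum\nolimits_i\lambda_i(y)v_i\in E$$

are also uniformly continuous and affine. The coordinates of $e(\Phi(\mu))$ are fixed positive multiples of the numbers $\mu_i([s])$ and $\mu_i(U_{i,n})$. So each of these numbers is a uniformly continuous affine function of $\Phi(\mu)$. We set $u_{i,n}(\Phi(\mu)):=\mu_i(U_{i,n})$.

*Step* 3: *$D$ is closed.* Let $\Phi(\mu^k)\to y$. By uniform continuity, the limits

$$m_i(s):=\lim_k\mu_i^k([s]),\qquad m'_{i,n}:=\lim_k\mu_i^k(U_{i,n}),\qquad\bar e:=\lim_ke(\Phi(\mu^k))\in E$$

exist. Fatou's lemma gives

$$\sum\nolimits_{a\in A}m_i(sa)\le m_i(s)\quad\text{for all }i\text{ and }s.\tag{7}$$

We claim that equality holds. This is clear when $A$ is finite.

Suppose that $A=\mathbb N$, and put $t_{i,j}:=\sum_{|s|=j}m_i(s)$. By (7), $t_{i,j}\le t_{i,0}\le\delta_i$. The series

$$\sum_i\frac{\eta_i}{6}\Big(\sum_s2^{-|s|}m_i(s)e_{i,s}+\sum_n2^{-n}m'_{i,n}e'_{i,n}\Big)$$

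converges absolutely. Its sum has the same coordinates as $\bar e$, and so equals $\bar e$. We compute $\psi(\bar e)$ first from this series, and then as $\lim_k\psi(e(\Phi(\mu^k)))$ by dominated convergence. This gives

$$\sum_i\eta_i\Big(\sum_{j\ge0}2^{-j}t_{i,j}+\sum_n2^{-n}m'_{i,n}\Big)=\sum_i\eta_i\Big(2t_{i,0}+\sum_n2^{-n}m'_{i,n}\Big).$$

Hence $t_{i,j}=t_{i,0}$ for all $i$ and $j$, which forces equality in (7). The claim is proved.

Kolmogorov's extension theorem now provides $\mu\in\mathcal M$ with $\mu_i([s])=m_i(s)$. Every open $U\subset\Omega$ is a countable disjoint union of cylinders, so $\mu_i(U)\le\liminf_k\mu_i^k(U)$. Apply this to $U_{i,n}$ and to its complement. Since the total masses converge, we get $\mu_i(U_{i,n})=m'_{i,n}$. Thus $\bar e$ and $e(\Phi(\mu))$ have the same coordinates, and

$$y=\bar e+\sum\nolimits_i\mu_i(\Omega)v_i=\Phi(\mu)\in D.$$

*Step* 4: *properties* (a)–(c). Let $y=\Phi(\mu)$. For (a), take $w_i:=v_i+b_i(\mu_i)/\mu_i(\Omega)$ if $\mu_i\ne0$, and $w_i:=x_i$ otherwise.

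For (b), note that $J\setminus\varphi_i(\omega)=\{n\in J\mid\omega\in U_{i,n}\}$. The $\mu_i$-integral of the cardinality of this set is $\sum_{n\in J}u_{i,n}(y)$. As $\mu_i\ne0$, the set is empty for some $\omega$ when the sum is zero, and finite for some $\omega$ when the sum is finite.

For (c), choose $\omega$ with $\varphi_i(\omega)=J$. Let $\mu_i$ be the point mass of weight $\delta:=\delta_i$ at $\omega$, let $\mu_j:=0$ for $j\ne i$, and take $w:=\Phi(\mu)/\delta$. ∎

These lemmas yield the main result.

**THEOREM 5.** *Let $X$ be an infinite-dimensional separable Banach space, and let $K$ be admissible. The following statements are equivalent:*

(i) *$K$ is the profile of a normalized sequence in $\Gamma(X)$.*

(ii) *$K$ satisfies* (D).

(iii) *For all numbers $\gamma_n\ge0$, $K$ is the profile of a normalized sequence in $\Gamma(X)$ with $f_n(\theta)=-\gamma_n$ for every $n\in\mathbb N$.*

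*Proof.* The implication (iii) ⇒ (i) is trivial, and (i) ⇒ (ii) is Lemma 2. Assume (ii).

For each $(x,r)\in X_0\times\mathbb Q$, write $\mathcal H_K(x,r)$ as a countable, possibly empty, union of nonempty pieces. We take closed pieces if $X$ is reflexive and analytic pieces otherwise. Enumerate as $(x_i,r_i,\eta_i,\mathcal H_i)$, $i\in\mathbb N$, all quadruples in which $(x_i,r_i)\in X_0\times\mathbb Q$, $1/\eta_i\in\mathbb N$, and $\mathcal H_i$ is a piece of $\mathcal H_K(x_i,r_i)$. There are infinitely many of them, since $\mathcal H_K(x,r)=\mathcal P$ for $r>R\|x\|$.

Apply Lemma 4 with $c_i:=r_i+R\eta_i$. For $y\in D$ and $x^*\in RB_{X^*}$, property (a) shows that

$$\big[\langle x^*,x_i\rangle\le r_i\text{ whenever }\lambda_i(y)>0\big]\ \Longrightarrow\ \langle x^*,y\rangle\le\ell(y).\tag{8}$$

Define

$$D_J:=\{y\in D\mid u_{i,n}(y)=0\text{ for all }i\in\mathbb N,\ n\in J\}.$$

Let $g_J$ equal $\ell$ on $D_J$ and $+\infty$ elsewhere. Then $g_J\in\Gamma(X)$ and $g_J(\theta)=0$. We prove that

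$$\partial g_J(\theta)=K(J)\quad\text{for all }J\in\mathcal P.\tag{9}$$

Let $x^*\in K(J)$ and $y\in D_J$. If $\lambda_i(y)>0$, then by (b) the set $J$ is contained in a member of $\mathcal H_K(x_i,r_i)$, and so $\langle x^*,x_i\rangle<r_i$. By (8), $\langle x^*,y\rangle\le g_J(y)$. Hence $x^*\in\partial g_J(\theta)$.

Suppose next that $x^*\in\partial g_J(\theta)\setminus K(J)$. Choose $(x,r)$ as in (5) for the set $K(J)$. For each $k\in\mathbb N$ there is an $i$ with $(x_i,r_i,\eta_i)=(x,r,1/k)$ and $J\in\mathcal H_i$. Property (c) gives $w$ with $\|w-x\|\le1/k$ and $\langle x^*,w\rangle\le r+R/k$. Letting $k\to\infty$ we obtain $\langle x^*,x\rangle\le r$, a contradiction. This proves (9).

Finally, take $f_0:=g_\emptyset$ and $f_n:=g_{\{n\}}-\gamma_n$. Then $f_J=g_J$ for every $J$, and (iii) follows. ∎

For instance, let $P\subset Q$ be any $w^*$-compact convex sets. Put $K(\mathbb N):=Q$, and $K(J):=P$ for $J\ne\mathbb N$. The level families are open, so the theorem applies. Thus the subdifferentials of all proper subfamilies together give no information about $Q$ beyond $P\subset Q$.

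If all $\gamma_n=0$, then $f_n\ge f_0$, and $f_0$ may be omitted from $f_J$ for $J\ne\emptyset$. If all $\gamma_n=1$ and $K(\mathbb N)\ne\emptyset$, then $f_0$ is the only $\varepsilon$-active function for $\varepsilon<1$, and $\mathrm N_{\operatorname{dom}f_J}(\theta)=\{\theta\}$ for every $J$ by (4). So the almost active functions and the normal cone to the domain can stay fixed while the subdifferential follows any such $K$ satisfying (D).

For continuous data, (1) must hold for finite subfamilies. The next theorem shows that the rule for adding one function is, besides nonemptiness, the only new restriction.

**THEOREM 6.** *Let $X$ be an infinite-dimensional separable Banach space. An admissible $K$ is the profile of a normalized sequence of real-valued continuous convex functions if and only if it satisfies* (D), *$K(\emptyset)\ne\emptyset$, and*

$$K(J\cup\{n\})=\operatorname{co}\big(K(J)\cup K(\{n\})\big)\quad\text{for all }J\in\mathcal P,\ n\in\mathbb N.\tag{10}$$

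*In that case each $f_n$ can be taken Lipschitz, with $f_n(\theta)=0$.*

*Proof.* For the necessity, only the inclusion "⊂" in (10) needs an argument. The right-hand side is $w^*$-compact, so it suffices to compare support functions. Let $r>\max\{\sigma_{K(J)}(x),\sigma_{K(\{n\})}(x)\}$. Lemma 1, applied with a constant $R'>R$, gives $u\in X$ such that

$$f_J'(\theta;u)+R'\|x-u\|<r.$$

Since $f_J'(\theta;u)\ge\sigma_{K(J)}(x)-R\|x-u\|$, we have $(R'-R)\|x-u\|<r-\sigma_{K(J)}(x)$. So $u\to x$ as $R'\to\infty$. The function $f_{\{n\}}'(\theta;\cdot)=\sigma_{K(\{n\})}$ is continuous. Hence, for large $R'$,

$$\max\{f_J'(\theta;u),f'_{\{n\}}(\theta;u)\}+R\|x-u\|<r.$$

The maximum equals $f'_{J\cup\{n\}}(\theta;u)$, and Lemma 1 yields $\sigma_{K(J\cup\{n\})}(x)<r$.

For the sufficiency we keep the objects from the proof of Theorem 5. By uniform continuity, choose $M_n\ge n$ such that

$$y,w\in D,\ \|y-w\|\le n/M_n\ \Longrightarrow\ |u_{i,n}(y)-u_{i,n}(w)|\le2^{-n}\ \text{ for all }i\le n.\tag{11}$$

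The function $h_n(y):=\inf\{\ell(w)+M_n\|y-w\|\mid w\in D_{\{n\}}\}$ is finite, convex, and Lipschitz, and $h_n\le g_{\{n\}}$. Put

$$f_0:=\sigma_{K(\emptyset)},\qquad f_n:=\max\{\sigma_{K(\{n\})},\,h_n-1/n\}.$$

These functions are Lipschitz and vanish at $\theta$. By (9) we have $f_J\le g_J$, and therefore $\partial f_J(\theta)\subset K(J)$. It remains to show that $\sigma_{K(J)}\le f_J$.

Write $J_m:=J\setminus\{1,\dots,m\}$. Repeated use of (10) gives

$$\sigma_{K(J)}\le\max\{\sigma_{K(J_m)},f_J\}\quad\text{for all }m.\tag{12}$$

If $J$ is finite, then $J_m=\emptyset$ for large $m$, and we are done.

Let $J$ be infinite, and let $a:=f_J(y)<+\infty$. For $n\in J$ choose $w_n\in D_{\{n\}}$ with

$$\ell(w_n)+M_n\|y-w_n\|\le a+2/n.$$

Then $\|y-w_n\|\le(a+3)/M_n\to0$. Hence $y\in D$ and $\ell(y)\le a$. By (11), $u_{i,n}(y)\le2^{-n}$ for all $n\in J$ with $n\ge\max\{i,a+3\}$. So, whenever $\lambda_i(y)>0$, Lemma 4(b) gives an $m$ with $J_m\in\mathcal H_K(x_i,r_i)$.

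Consequently (8) applies to every element of $K_\infty:=\bigcap_mK(J_m)$, and $\sigma_{K_\infty}(y)\le\ell(y)\le a$. By $w^*$-compactness, $\sigma_{K(J_m)}(y)\downarrow\sigma_{K_\infty}(y)$. Now (12) gives $\sigma_{K(J)}(y)\le a$. ∎

Continuity of the supremum is far more restrictive. We call $\mathcal H\subset\mathcal P$ a *countably generated ideal* if there are sets $G_1\subset G_2\subset\cdots$ in $\mathcal P$, its generators, such that $\mathcal H=\{J\mid J\subset G_k\text{ for some }k\}$.

**THEOREM 7.** *Let $X$ be a separable Banach space. An admissible $K$ is the profile of a normalized sequence with $f_{\mathbb N}$ continuous at $\theta$ if and only if $K(\emptyset)\ne\emptyset$ and every nonempty level family is a countably generated ideal. If $\dim X<\infty$, these are all the admissible profiles with $K(\mathbb N)\ne\emptyset$.*

*Proof.* If $f_{\mathbb N}$ is continuous at $\theta$, so is every $f_J$. Hence $K(J)\ne\emptyset$ and $\sigma_{K(J)}=f_J'(\theta;\cdot)$. Thus $J\in\mathcal H_K(x,r)$ exactly when $kf_J(x/k)\le r-1/k$ for all large $k$. Since $f_n(\theta)\le0$, the numbers $kf_n(x/k)$ do not increase with $k$. Therefore the sets

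$$G_k:=\{n\in\mathbb N\mid kf_n(x/k)\le r-1/k\}$$

increase. If $\mathcal H_K(x,r)$ is nonempty, then $f_0$ satisfies the same inequality for large $k$, and the $G_k$ generate $\mathcal H_K(x,r)$.

Conversely, assume the stated conditions. The level families are stable under finite unions, so

$$\sigma_{K(J\cup J')}=\max\{\sigma_{K(J)},\sigma_{K(J')}\}.\tag{13}$$

Choose generators for each nonempty $\mathcal H_K(x,r)$ with $(x,r)\in X_0\times\mathbb Q$, and list all of them as $G^1,G^2,\dots$. The sets $G^1,\dots,G^m$ induce a finite partition of $\mathbb N$. Let $J^{(m)}$ be the union of the cells that meet $J$. Define

$$f_0:=\sigma_{K(\emptyset)},\qquad f_n:=\sup\nolimits_m\big(\sigma_{K(\{n\}^{(m)})}-1/m\big).$$

By (13), $f_J=\sup_m(\sigma_{K(J^{(m)})}-1/m)$. This function is $R$-Lipschitz, vanishes at $\theta$, and majorizes $\sigma_{K(J)}$. So $K(J)\subset\partial f_J(\theta)$.

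Let $x^*\notin K(J)$, and take $(x,r)$ as in (5). For some $m_0$ we have $J\subset G^{m_0}\in\mathcal H_K(x,r)$. Then $J^{(m)}\subset G^{m_0}$ for all $m\ge m_0$. For small $\lambda>0$ it follows that

$$f_J(\lambda x)\le\max\{\lambda r,\ \lambda R\|x\|-1/m_0\}=\lambda r<\langle x^*,\lambda x\rangle.$$

Hence $x^*\notin\partial f_J(\theta)$.

The last assertion holds because, in finite dimensions, a convex function is continuous wherever its subdifferential is nonempty and bounded. ∎

For a single subgradient no boundedness assumption is needed.

**COROLLARY 8.** *Let $X$ be an infinite-dimensional separable Banach space, and let $\mathcal U\subset\mathcal P$. There is a normalized sequence in $\Gamma(X)$ such that*

$$\theta\in\partial f_J(\theta)\iff J\in\mathcal U$$

*if and only if $\mathcal U$ is closed under taking supersets and is $G_\delta$ (for reflexive $X$) or coanalytic (for nonreflexive $X$). The profile can then be taken admissible. If $\mathcal U$ is also invariant under finite modifications of its members, each $f_n$ can moreover be taken Lipschitz.*

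*Proof.* We have $\theta\notin\partial f_J(\theta)$ exactly when $f_J(u)\le-1/k$ for some $k\in\mathbb N$ and $u\in kB_X$. The necessity follows as in Lemma 2.

For the sufficiency fix $a^*\ne\theta$. Let $K(J)$ be the segment $[\theta,a^*]$ for $J\in\mathcal U$, and $\{a^*\}$ otherwise. Each level family is $\emptyset$, $\mathcal P$, or $\mathcal P\setminus\mathcal U$, so Theorem 5 applies. In the invariant case $K(\{n\})=K(\emptyset)\subset K(J)=K(J\cup\{n\})$, so Theorem 6 applies. ∎

Thus there are Lipschitz convex functions on $\ell_2$ for which $\theta$ minimizes $f_J$ exactly when $\sum_{n\in J}1/n=\infty$. The family of cofinite sets is countable and dense in $\mathcal P$, and hence is not $G_\delta$. So, among infinite-dimensional separable spaces, the nonreflexive ones are precisely those in which a subgradient can survive every finite deletion of indices and no infinite one.

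## 4. Limits for other calculus rules.

One may try to replace (3) by a formula that looks at finitely many data functions at a time and uses only countable operations and limits of sequences. To cover such attempts together, we make the following definition.

Call $G:\mathcal P\rightrightarrows X^*$ *elementary* if its values are $w^*$-Borel and, for some $m$, $G(J)$ depends only on $J\cap\{1,\dots,m\}$. Let $\mathcal S$ be the smallest class that contains the elementary mappings and is stable under these operations, applied for each $J$:

- countable unions and countable intersections;
- Minkowski sums, scalar multiples, convex hulls, and conic hulls;
- norm closures and $w^*$-sequential closures.

The operations may be nested to any countable depth. The elementary mappings may be chosen with full knowledge of the sequence $(f_n)$.

**THEOREM 9.** *A separable Banach space $X$ is reflexive if and only if the profile of every normalized sequence in $\Gamma(X)$ belongs to $\mathcal S$. If $X$ is not reflexive, there is a normalized sequence of Lipschitz convex functions whose profile is admissible and is not in $\mathcal S$.*

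*Proof.* Let $X$ be reflexive. We check that

$$\partial f_J(\theta)=\bigcap_{k\in\mathbb N}\operatorname{cl}_{\|\cdot\|}\Big(\bigcup_{m\in\mathbb N}\partial_{1/k}f_{J\cap\{1,\dots,m\}}(\theta)\Big);$$

compare [15, Thm. 4.2]. The inclusion "⊃" is clear. For the other one, recall that $\operatorname{epi}f_J^*$ is the $w^*$-closure of the increasing union $\bigcup_m\operatorname{epi}f^*_{J\cap\{1,\dots,m\}}$, where the star denotes the Fenchel conjugate (see [6, proof of Lem. 5]). This union is convex, so by reflexivity its $w^*$-closure is its norm closure. If $x^*\in\partial f_J(\theta)$, then $(x^*,0)\in\operatorname{epi}f_J^*$. Hence $x^*$ is a norm limit of functionals at each of which some $f^*_{J\cap\{1,\dots,m\}}$ is at most $1/k$. This proves "⊂", and the profile is in $\mathcal S$.

Now let $X$ be nonreflexive. The $w^*$-Borel structure of $X^*$ is standard and is generated by the evaluations at the points of $X_0$. The vector operations and the norm are Borel. So is the relation of $w^*$-convergence of a sequence, which amounts to boundedness together with convergence on $X_0$. By (T1), each operation in our list preserves the property of having an analytic graph in $\mathcal P\times X^*$. Elementary mappings have Borel graphs. Hence $\{J\mid\theta\in G(J)\}$ is analytic for every $G\in\mathcal S$.

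Identify the index set $\mathbb N$ with the set of finite words over $\mathbb N$. Let $\mathcal U$ consist of those $J$ that contain infinitely many initial segments of every $\omega\in\mathbb N^{\mathbb N}$. This family is coanalytic, closed under supersets, and invariant under finite modifications. The complement of a tree belongs to $\mathcal U$ exactly when the tree has no infinite branch. By (T1), $\mathcal U$ is not Borel, and therefore not analytic. The sequence that Corollary 8 associates with $\mathcal U$ has the required properties. ∎

For finite families, condition (D) is void, and separability can be replaced by a weaker assumption that turns out to be necessary. We use the word admissible and the notation $f_J$ also for subsets of $\{1,\dots,m\}$.

**THEOREM 10.** *For an arbitrary Banach space $X$, the following statements are equivalent:*

(i) *$X$ has an infinite-dimensional separable quotient.*

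(ii) *For every $m$, every admissible $K$ on the subsets of $\{1,\dots,m\}$, and all $\gamma_1,\dots,\gamma_m\ge0$, there are $f_0,\dots,f_m\in\Gamma(X)$ with $f_0(\theta)=0$, $f_n(\theta)=-\gamma_n$, and $\partial f_J(\theta)=K(J)$ for all $J$.*

(iii) *Formula* (2) *fails for some nonempty family in $\Gamma(X)$ at a point $z$ where $\partial f(z)$ is nonempty and bounded.*

(iv) *Formula* (2) *fails for some nonempty family in $\Gamma(X)$ at a point $z\in\operatorname{dom}f$ where $\mathrm N_{\operatorname{dom}f}(z)=\{\theta\}$.*

*Proof.* (i) ⇒ (ii). Let $q:X\to Y$ be a quotient map onto an infinite-dimensional separable space, and let $R$ bound the values of $K$. Choose linearly independent vectors $y_i\in Y$ and labels $(J_i,k_i)$, with $J_i\subset\{1,\dots,m\}$ and $k_i\in\mathbb N$, so that the vectors carrying any given label $(J,k)$ are dense in $Y$. This is done by induction, running through all labels and all members of a countable base of $Y$.

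Apply Lemma 3 with $\delta_ik_i\le2^{-i}$, and let $Q$ be the resulting compact convex set. On the closed convex set $D:=q^{-1}(Q)$ we obtain continuous affine functions $\lambda_i$, with values in $[0,\delta_i]$, determined by $qx=\sum_i\lambda_i(x)y_i$.

Let $C\subset X\times\mathbb R$ consist of all sums $\sum_{i\in F}a_i(x_i,r_i)$, where $F\subset\mathbb N$ is finite, possibly empty, and

$$0<a_i\le\delta_i,\qquad qx_i=y_i,\qquad\|x_i\|\le k_i,\qquad r_i\ge\max\{\sigma_{K(J_i)}(x_i),-k_i\}.$$

For each $i$ the conditions on $(x_i,r_i)$ define a convex set, so $C$ is convex. Let $f_0$ be the function with epigraph $\operatorname{cl}(C+\mathbb R_+(\theta,1))$. Then $\operatorname{dom}f_0\subset D$.

Let $(x,r)\in C$ and $x^*\in K(J)$. We have $r_i\ge\langle x^*,x_i\rangle$ when $J\subset J_i$, and $r_i\ge\langle x^*,x_i\rangle-(1+R)k_i$ in every case. Hence

$$r\ge\langle x^*,x\rangle-(1+R)\sum_{i:\,J\not\subset J_i}k_i\lambda_i(x).\tag{14}$$

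Also $r\ge-\sum_ik_i\lambda_i(x)$ on $C$. Both lower bounds are continuous on $D$, so they are lower bounds for $f_0$ there. The second one shows that $f_0\in\Gamma(X)$ and $f_0(\theta)=0$.

Put

$$D_J:=\{x\in D\mid\lambda_i(x)=0\text{ whenever }J\not\subset J_i\},\qquad f_n:=f_0+\mathrm I_{D_{\{n\}}}-\gamma_n.$$

Then $f_J=f_0+\mathrm I_{D_J}$, and (14) gives $K(J)\subset\partial f_J(\theta)$.

Let $x^*\notin K(J)$. For large $k$ the open set

$$O:=\big\{x\in X\ \big|\ \|x\|<k,\ \max\{\sigma_{K(J)}(x),-k\}<\langle x^*,x\rangle\big\}$$

is nonempty. Since $q$ is open, there are $x\in O$ and an index $i$ with label $(J,k)$ such that $qx=y_i$. Then $\delta_ix\in D_J$ and

$$f_J(\delta_ix)\le\delta_i\max\{\sigma_{K(J)}(x),-k\}<\langle x^*,\delta_ix\rangle.$$

So $x^*\notin\partial f_J(\theta)$.

(ii) ⇒ (iii). Take $m=1$, $\gamma_1=1$, $K(\emptyset)=\emptyset$, and $K(\{1\})=\{\theta\}$. For $f=\max\{f_0,f_1\}$ and $z=\theta$, the left-hand side of (2) is $\{\theta\}$, while the right-hand side is $\partial f_0(\theta)=\emptyset$.

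(iii) ⇒ (iv). This follows from (4).

(iv) ⇒ (i). Assume that (i) fails, and consider a family in $\Gamma(X)$ with $\mathrm N_{\operatorname{dom}f}(z)=\{\theta\}$. We prove (2). We may suppose that $z=\theta$ and $f(\theta)=0$.

The set $V:=\{x\in B_X\mid f(x)\le1\}$ is closed, convex, and bounded, and contains $\theta$. The cone $\mathbb R_+V=\mathbb R_+\operatorname{dom}f$ is dense in $X$ by the bipolar theorem. Consider the operator

$$\ell_1(V)\to X,\qquad(a_v)\mapsto\sum\nolimits_{v\in V}a_vv.$$

It has dense range and maps the unit ball into $V-V$. By (T3) it is onto. By the open mapping theorem, $V-V$ is a neighborhood of $\theta$.

For $\varepsilon>0$ put $A_\varepsilon:=\operatorname{co}\bigcup_{t\in T_\varepsilon(\theta)}\partial_\varepsilon f_t(\theta)$. Then $\emptyset\ne A_\varepsilon\subset\partial_{2\varepsilon}f(\theta)$, which gives "⊃" in (2). Let $x^*\in\partial f(\theta)$, and consider the sublinear function $p:=\sigma_{A_\varepsilon}-x^*$. On $V$ we have $p\le M:=1+2\varepsilon+\|x^*\|$. Formula (3), used with $L=\mathbb Rv$ for $v\in V$, shows that $p\ge0$ on $\mathbb R_+V$.

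Given $x\in X$ and $\delta>0$, density allows us to write $x=c+\delta(v-v')$ with $c\in\mathbb R_+V$ and $v,v'\in V$. Then $x+\delta v'\in\mathbb R_+V$, and so

$$0\le p(x+\delta v')\le p(x)+\delta M.$$

Letting $\delta\downarrow0$ we get $p\ge0$ on $X$, that is, $x^*\in\operatorname{cl}A_\varepsilon$. Hence (2) holds. ∎

**Concluding remarks.** (1) Boundedness cannot simply be dropped from Theorem 5. Suppose that $K(\{1\})=K(\{2\})=\{x^*\mid\langle x^*,v\rangle\le0\}$ for some $v\ne\theta$. Then the domains of $f_{\{1\}}$ and $f_{\{2\}}$ are nondegenerate intervals of the ray $\mathbb R_+v$, and both functions have derivative $0$ at $\theta$ in the direction $v$. So $K(\{1,2\})$ must be the same half-space. We have not classified the unbounded profiles.

(2) According to the preprint [12] (see also [2]), the statement that every infinite-dimensional Banach space has an infinite-dimensional separable quotient is independent of ZFC, relative to the consistency of a measurable cardinal. Granting this, Theorem 10 shows that it is likewise independent whether, on some infinite-dimensional Banach space, (2) holds for all families in $\Gamma(X)$ at all points with a nonempty bounded subdifferential. None of our proofs uses [12].

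(3) Theorem 9 is consistent with (3) and with the formulas of [3], [11], and [15]. All of them use the full $w^*$-closure, which is not among the operations defining $\mathcal S$.
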